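\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ls}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Hard Negative Embeddings\\ Beyond the Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Where does contrastive learning with hard negatives put the classes when a simplex no longer fits? Robinson, Chuang, Sra and Jegelka showed that a limiting hard negative objective maps each class to a point, and that these points solve a ball-packing problem, which they related to the Tammes problem. We solve their problem for $n$ equally likely classes in $\R^d$ throughout the range $d+2\le n\le 2d$. The solution is unique up to symmetry: a simplex on $2d-n$ classes, joined to an off-center orthoplex on the others. It solves the Tammes problem only when $n=2d$. The same shape is optimal for every temperature and every weighting of the worst-case negatives, and it is approached at finite hardness. We also bound the downstream error linearly in the excess risk, with no smallness assumption, no dependence on $n$, and an asymptotically optimal constant.
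\end{abstract}

\section{Introduction}

Contrastive learning pulls similar inputs together and pushes dissimilar inputs apart. \citet{robinson} proposed to concentrate the second force on \emph{hard} negatives, which the current embedding places near the anchor. Their main theorem (Theorem~4 there) describes the optimum when both the hardness $\beta$ and the weight $Q$ of the negatives are infinite. Each class $c$ collapses to a point $v_c$ of the sphere, and these points solve
\begin{equation}\label{eq:packing}
\max_{v}\ \sum_{c}\rho(c)\,\min_{c'\ne c}\|v_c-v_{c'}\|^2 ,
\end{equation}
where $\rho$ is the class distribution.

This reduces the question to geometry, but leaves the geometry open. For $n\le d+1$ equally likely classes in $\R^d$ the answer is the regular simplex. Beyond that, a natural guess is a solution of the Tammes problem, which maximizes the smallest distance. However, \eqref{eq:packing} \emph{averages} the nearest-neighbor distances, so it may crowd some classes to make room for others. Bounds on the smallest distance do not control this trade.

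We determine the best trade for all $d+2\le n\le 2d$, a range known as the orthoplex regime. The main tool is a nonnegative, nonsymmetric matrix that records how far each distance exceeds a nearest-neighbor distance. The dimension constraint forces $n-d$ of its eigenvalues to be at least one. We convert this into a sharp inequality between the large and the small nearest-neighbor distances.

\textbf{Contributions.} We strengthen the analysis of \citet{robinson} in three ways.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item We extend their reduction to every weight $Q$ and, with an explicit $O(1/\beta)$ error, to every hardness $\beta$. This holds for all $n$, $d$ and $\rho$ (Theorem~\ref{thm:reduction}).
\item Our main result solves the reduced problem for uniform $\rho$ and $d+2\le n\le 2d$, for every convex strictly increasing loss, and proves uniqueness (Theorem~\ref{thm:main}).
\item For uniform $\rho$ and $n\le 2d$ we give a downstream guarantee that is valid at every excess risk. The earlier guarantee needs excess risk $O(1/n^2)$ (Theorem~\ref{thm:error}).
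\end{enumerate}

\subsection{Related Work}

\textbf{Optimal Contrastive Representations.}
\citet{awasthi} proved class collapse for the standard contrastive loss, and optimality of the simplex for balanced classes. They replace each class by a random representative, and we borrow this device for Theorem~\ref{thm:reduction}. \citet{rjiang} proved that the simplex is optimal for supervised hard negative losses at every hardness, when classes are balanced and $n\le d+1$. For imbalanced classes and $n\le d+1$, \citet{nguyen} describe the optimum of a general contrastive loss, without hardening, by a convex program. These determinations of the geometry stop where ours begins.

\textbf{Spherical Codes and the Orthoplex Regime.}
\citet{rankin} showed that for $d+2\le n\le 2d$ the Tammes optimum has largest inner product $0$, and \citet{kuperberg} classified the optimal configurations. The closest work on learning is that of \citet{alcala}. They show that in this range the softmax codes of \citet{jjiang}, which govern cross-entropy at zero temperature, are exactly the Tammes optima. Hard negatives turn out to select a different geometry. The averaged objective \eqref{eq:packing} also appears in \citet{mettes}, who optimize it numerically to place class prototypes. We know of no earlier solution of it throughout the orthoplex regime. Our proof uses Perron--Frobenius theory, Schur complements and the inequality of \citet{weyl}, all of which are standard. A related eigenvalue argument for signed sums of unit vectors appears in \citet{zjiang}.

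\section{Problem Setup}

We use the model of \citet{robinson}, which builds on \citet{saunshi}. Inputs $x\sim p$ have labels $h(x)\in\{1,\dots,n\}$, where $n\ge2$. Class $c$ has probability $\rho(c)$, and $\rho_{\min}=\min_c\rho(c)>0$. An embedding is a measurable map $f:\mathcal X\to\mathbb S^{d-1}/t$, where $t>0$ is the temperature. Given $x$, the positive $x^+$ is an independent sample from the class of $x$. Let $p_x^-$ be $p$ conditioned on having a different label from $x$. Negatives of hardness $\beta\ge0$ are drawn from $q_\beta^-(x^-)\propto e^{\beta f(x)^\top f(x^-)}p_x^-(x^-)$. Put
\[
H_\beta(x)=\log\E_{x^-\sim q^-_\beta}\,e^{f(x)^\top f(x^-)},
\qquad
H_\infty(x)=\esssup_{x^-\sim p^-_x} f(x)^\top f(x^-).
\]
Let $\ell_Q(z)=\log(1+Qe^z)$ for $0<Q<\infty$, and $\ell_\infty(z)=z$. The objective is
\begin{equation}
\Ls_{\beta,Q}(f)=\E\,\ell_Q\big(H_\beta(x)-f(x)^\top f(x^+)\big).
\end{equation}
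For finite $\beta$ and $Q$ this is the loss $\Ls(f,q_\beta^-)$ of \citet{robinson}. Their worst-case loss is $\Ls_{\infty,Q}$, and their Theorems~4 and~5 concern $\Ls_{\infty,\infty}$.\footnote{If $H_\infty$ is defined by a pointwise supremum, the loss can only increase, and it is unchanged on embeddings that are constant on classes. The optimal value and our conclusions about minimizers and near-minimizers therefore hold for that convention too.} The \emph{excess risk} of $f$ is $\Ls_{\beta,Q}(f)-\inf\Ls_{\beta,Q}$, where the infimum is over all embeddings.

A \emph{configuration} is a tuple $v=(v_1,\dots,v_n)$ of unit vectors in $\R^d$. We write
\[
m_c=m_c(v)=\max_{c'\ne c}\ip{v_c}{v_{c'}},\qquad
\psi_Q(m)=\ell_Q\Big(\frac{m-1}{t^2}\Big),\qquad
\Phi(v)=\sum_c\rho(c)\,\psi_Q(m_c(v)),
\]
and $\Phi^*=\min_v\Phi(v)$. The function $\psi_Q$ is smooth, convex and strictly increasing on $\R$. For $Q=\infty$ it is affine, and minimizing $\Phi$ is problem~\eqref{eq:packing}.

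\section{Simplex--Orthoplex Configurations}\label{sec:construction}

Suppose $d+2\le n\le 2d$, and set
\[
j=n-d\ge2,\qquad k=2d-n,\qquad r=2j,\qquad\text{so that}\quad k+j=d,\quad k+r=n .
\]
We give $k$ classes extra room at the expense of the other $r$. For $k\ge1$ and $0\le a\le 1/k$, define
\begin{equation}\label{eq:b}
\zeta=\frac{a}{1-(k-1)a},\qquad b(a)=ka\zeta=\frac{ka^2}{1-(k-1)a}\in[0,1].
\end{equation}
The $k\times k$ matrix $(1+a)I-a\one\one^\top$ is positive definite, so there are unit vectors $v_1,\dots,v_k\in\R^k$ with pairwise inner products $-a$. The vector $u=-\zeta\sum_iv_i$ satisfies $\ip u{v_i}=-a$ and $\|u\|^2=b(a)$. Let $e_1,\dots,e_j$ be an orthonormal basis of the orthogonal complement of $\R^k$ in $\R^d$, and define
\[
V(a)=\Big(v_1,\dots,v_k,\ \ u\pm\sqrt{1-b(a)}\,e_1,\ \dots,\ u\pm\sqrt{1-b(a)}\,e_j\Big).
\]
Each of the first $k$ points has inner product $-a$ with every other point. The last $r$ points form $j$ pairs, with inner product $2b(a)-1$ inside a pair and $b(a)$ between pairs. Hence $m_c=-a$ for $k$ classes and $m_c=b(a)$ for $r$ classes. For $k=0$, let $V(0)$ be the orthoplex $(\pm e_1,\dots,\pm e_d)$.

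\section{Analysis of Optimal Embeddings}

\subsection{Class Collapse for General Hardness and Weight}

Our first result passes from embeddings to configurations. The price of finite hardness is
\[
\eta=\frac{\log(1/\rho_{\min})}{\beta+1},\qquad\text{with }\eta=0\text{ for }\beta=\infty .
\]

\begin{thm}\label{thm:reduction}
Let $\beta\in[0,\infty]$ and $Q\in(0,\infty]$, and let $n$, $d$, $\rho$, $t$ be arbitrary. Then $\Phi^*-\eta\le\inf\Ls_{\beta,Q}\le\Phi^*$. If $f$ has excess risk at most $\varepsilon$, there is a configuration $v$ with
\[
\Phi(v)-\Phi^*+\frac{\psi_Q'(-1)}2\,\E\,\|tf(x)-v_{h(x)}\|^2\le\varepsilon+\eta .
\]
In particular, $f$ minimizes $\Ls_{\infty,Q}$ if and only if $f(x)=v_{h(x)}/t$ almost surely for a minimizer $v$ of $\Phi$.
\end{thm}
\begin{proof}The proof is in Appendix~\ref{app:reduction}.\end{proof}

The case $\beta=Q=\infty$, $\varepsilon=0$ is Theorem~4 of \citet{robinson}. The error $\eta$ does not depend on $f$ or on the distributions within classes. By compactness of the set of configurations, embeddings therefore approach the worst-case optima in $L^2(p)$ as $\varepsilon\to0$ and $\beta\to\infty$.

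\subsection{Solving the Ball-Packing Problem in the Orthoplex Regime}

It remains to minimize $\Phi$. Call two configurations \emph{congruent} if they differ by an orthogonal map and a relabeling.

\begin{thm}\label{thm:main}
Let $d+2\le n\le2d$, $k=2d-n$ and $r=2(n-d)$. Let $\psi:[-1,1]\to\R$ be continuous, convex and strictly increasing. A configuration minimizes $\sum_c\psi(m_c)$ if and only if it is congruent to $V(a_\psi)$. Here $a_\psi=0$ if $k=0$. If $k\ge1$, then $a_\psi$ is the unique minimizer of
\[
k\,\psi(-a)+r\,\psi(b(a)),\qquad 0\le a\le 1/k,
\]
and $a_\psi>0$.
\end{thm}
\begin{proof}The proof is in Appendix~\ref{app:main}.\end{proof}

\begin{cor}\label{cor:explicit}
Let $\rho$ be uniform and $d+2\le n\le2d$. For every $Q\in(0,\infty]$ and $t>0$, the minimizer of $\Ls_{\infty,Q}$ is unique up to congruence and null sets, and sends the classes to $V(a_{\psi_Q})/t$. For $Q=\infty$, that is, for problem~\eqref{eq:packing},
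\begin{equation}\label{eq:value}
a_{\psi_\infty}=\frac1{n-1+\sqrt{r(n-1)}}\quad(k\ge1),
\qquad
\min_v\sum_cm_c(v)=-\frac{k}{(\sqrt r+\sqrt{n-1})^2}\quad(k\ge0).
\end{equation}
\end{cor}
\begin{proof}
The first claim combines Theorems~\ref{thm:reduction} and~\ref{thm:main}. For $k=0$ the value is $0$. For $k\ge1$ we minimize the convex function $-ka+rb(a)$. Since $b'(a)=k(2\zeta+(k-1)\zeta^2)$, its derivative vanishes when $1/\zeta=r+\sqrt{r(n-1)}$. Now use $1/a=1/\zeta+k-1$ and $-ka+rb(a)=-ka(1-r\zeta)$.
\end{proof}

\paragraph{Interpretation:}
The classes enter the objective symmetrically, but for $n<2d$ the optimum separates them into two groups. Exactly $2d-n$ classes make an obtuse angle with every other class. The remaining classes have nearest neighbors at an acute angle. The reason is that a gain of $a$ for the first group costs the second group only $b(a)=O(a^2)$. The temperature and the weight $Q$ affect the single number $a$ and nothing else. The second formula in \eqref{eq:value} is a sharp averaged counterpart of Rankin's bound $\max_cm_c\ge0$.

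\subsection{Downstream Classification}

Knowing the optimal value lets us control the error of a nearest neighbor classifier.

\begin{thm}\label{thm:error}
Let $\rho$ be uniform, $2\le n\le2d$, $\beta\in[0,\infty]$ and $Q\in(0,\infty]$. Put $\delta=1/2$ if $Q<\infty$, and $\delta=\min\{1/2,\,3/\sqrt d\}$ if $Q=\infty$. If $f$ has excess risk at most $\varepsilon$, there is a configuration $v$ such that the classifier $\hat h(x)=\arg\min_c\|f(x)-v_c/t\|$, with any tie-breaking rule, satisfies
\[
\mathbb P\big(\hat h(x)\ne h(x)\big)\le\frac{\varepsilon+\eta}{(1-\delta)\,(\psi_Q(1)-\psi_Q(0))}.
\]
For $\beta=Q=\infty$ the bound is $t^2\varepsilon/(1-\delta)$. In that case the factor $1/(1-\delta)$, which tends to $1$ as $d\to\infty$, cannot be replaced for all large $d$ by a constant below $1$.
\end{thm}
\begin{proof}The proof is in Appendix~\ref{app:error}.\end{proof}

\section{A Closer Look at the Optimum}

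\subsection{Is It a Solution of the Tammes Problem?}
In the orthoplex regime, only when $n=2d$. A Tammes optimum has all inner products at most $0$ \citep{rankin}, whereas $V(a_\psi)$ contains the inner product $b(a_\psi)>0$ whenever $k\ge1$. So the two problems have no common solution for $d+2\le n<2d$, although their averages of $m_c$ differ by only $O(1/n)$. The smallest example is $n=5$, $d=3$. The solution of \eqref{eq:packing} is then a square pyramid with its apex at the north pole and its base at height $-1/8$, and $\sum_cm_c=-1/8+4/64=-1/16$.

\subsection{How Small Must the Excess Risk Be?}
Theorem~5 of \citet{robinson} bounds the error by $8\varepsilon/(\xi^2-2n(1+1/t)\sqrt\varepsilon)^2$, where $\xi$ is the smallest distance in an optimal packing of radius $1/t$. Its proof needs the expression being squared to be positive. Take $t=1$ and $d+2\le n\le 2d$, so that $\xi^2\le2$. That bound is then at least $2\varepsilon$, and requires $\varepsilon<1/(4n^2)$. Theorem~\ref{thm:error} gives at most $2\varepsilon$, and $(1+O(d^{-1/2}))\varepsilon$ in high dimension, for every $\varepsilon$.

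\section{Conclusion}

Together with the known simplex case, our results identify the optimal embedding under worst-case negatives for up to $2d$ balanced classes. For $d+2\le n<2d$ it breaks the symmetry between the classes and is not a Tammes optimum. For $n>2d$, or for nonuniform $\rho$, we prove the reduction but do not solve the reduced problem. At finite $\beta$ our description of the minimizers is approximate, and we leave their exact form open.

\appendix
\section{Proofs for the Analysis of Optimal Embeddings}

\subsection{Class Collapse for General Hardness and Weight}\label{app:reduction}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
If $f(x)=v_{h(x)}/t$ almost surely, then $H_\beta(x)\le m_{h(x)}(v)/t^2$ almost surely, and so $\Ls_{\beta,Q}(f)\le\Phi(v)$. Hence $\inf\Ls_{\beta,Q}\le\Phi^*$.

Now fix any $f$. For each class $c$, let $U_c$ and $U_c^+$ have the law of $tf(x)$ given $h(x)=c$, with all $2n$ vectors independent. Put $U=(U_1,\dots,U_n)$ and
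\[
Z_c=m_c(U)+1-\ip{U_c}{U_c^+}=m_c(U)+\tfrac12\|U_c-U_c^+\|^2 .
\]
We claim that
\begin{equation}\label{eq:random}
\E\sum_c\rho(c)\,\psi_Q(Z_c)\le\Ls_{\beta,Q}(f)+\eta .
\end{equation}
Regard $U_c$ and $U_c^+$ as the rescaled embeddings of an anchor of class $c$ and of its positive. Define
\[
M(\lambda)=\sum_{c'\ne c}\frac{\rho(c')}{1-\rho(c)}\,\E\big[e^{\lambda\ip{U_c}{U_{c'}}/t^2}\,\big|\,U_c\big]
\ \ge\ \rho_{\min}\,\E\big[e^{\lambda m_c(U)/t^2}\,\big|\,U_c\big].
\]
For finite $\beta$ we have $e^{H_\beta}=M(\beta+1)/M(\beta)$. Jensen's inequality gives $M(\beta)\le M(\beta+1)^{\beta/(\beta+1)}$, and a second application gives
\[
e^{H_\beta}\ge M(\beta+1)^{1/(\beta+1)}\ge e^{-\eta}\,\E\big[e^{m_c(U)/t^2}\,\big|\,U_c\big].
\]
The inequality between the outer terms also holds for $\beta=\infty$, because $m_c(U)/t^2\le H_\infty$ almost surely. The function $\ell_Q$ is increasing and $1$-Lipschitz, and $\ell_Q\circ\log$ is concave. Therefore
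\[
\ell_Q\big(H_\beta-\ip{U_c}{U_c^+}/t^2\big)+\eta
\ \ge\ \ell_Q\Big(\log\E\big[e^{(Z_c-1)/t^2}\,\big|\,U_c,U_c^+\big]\Big)
\ \ge\ \E\big[\psi_Q(Z_c)\,\big|\,U_c,U_c^+\big].
\]
Averaging proves \eqref{eq:random}.

By convexity, $\psi_Q(Z_c)\ge\psi_Q(m_c(U))+\frac12\psi_Q'(-1)\|U_c-U_c^+\|^2$. Insert this in \eqref{eq:random} and integrate over the $U_c^+$. Some realization $v$ of $U$ is no worse than the average, so
\[
\Phi(v)+\tfrac12\psi_Q'(-1)\,\E\|tf(x)-v_{h(x)}\|^2\le\Ls_{\beta,Q}(f)+\eta .
\]
Since $\psi_Q'(-1)>0$, all claims follow from this and the first paragraph.
\end{proof}

\subsection{Solving the Ball-Packing Problem in the Orthoplex Regime}\label{app:main}

The proof splits each point of a minimizer fractionally between a ``simplex part'' and an ``orthoplex part'', and compares the two parts with $V(a)$. Two auxiliary facts, Lemmas~\ref{lem:subset} and~\ref{lem:count}, are proved afterwards.

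\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: preliminaries.}
For $k\ge1$ let $E(a)=k\psi(-a)+r\psi(b(a))$, the value of the objective at $V(a)$. The derivative $b'(a)=k(2\zeta+(k-1)\zeta^2)$ is strictly increasing. So $E$ is strictly convex and has a unique minimizer $a_\psi$. Convexity of $\psi$ gives
\[
E(a)\le n\psi(0)-ka\,(\psi(0)-\psi(-1))+rb(a)\,(\psi(1)-\psi(0)).
\]
As $b(a)=O(a^2)$, we get $E(a_\psi)<n\psi(0)$ and $a_\psi>0$.

We will recognize the curve $b$ as follows. For $a>0$ and $-a<e<1$,
\begin{equation}\label{eq:curve}
\frac1a\ge\frac1{a+e}+\frac k{1+a}
\iff e\ge\frac{ka(a+e)}{1+a}
\iff e\,(1-(k-1)a)\ge ka^2 ,
\end{equation}
and likewise with strict inequalities. For $k\ge1$, \eqref{eq:curve} implies $a<1/k$ and $e\ge b(a)$, and its strict form implies $e>b(a)$. Indeed, the middle form gives $e>0$, so $1-(k-1)a>ka^2$ by the last form, and this means $ka<1$. For $k=0$, the strict form says $e>0$.

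Fix a minimizer $v$ of $\sum_i\psi(m_i)$, which exists by compactness. It suffices to show that $v$ is congruent to some $V(a)$. Comparison with $V(a_\psi)$ and Jensen's inequality give
\begin{equation}\label{eq:sum}
\sum_im_i\le0,\qquad\text{with strict inequality if }k\ge1 .
\end{equation}
Put $D_{il}=1-\ip{v_i}{v_l}$ and $w_i=1-m_i$. Then $D_{il}\ge\max\{w_i,w_l\}$ for $i\ne l$. Both points of a closest pair attain $\max_im_i$. By Lemma~\ref{lem:subset} the other $m_i$ sum to at least $-1$. So \eqref{eq:sum} gives $\max_im_i\le1/2$, and thus
\[
\tfrac12\le w_i\le2\qquad\text{for all }i .
\]

\textbf{Step 2: a nonnegative matrix.}
Define
\[
A_{il}=\frac{D_{il}-w_l}{w_i}\ge0\quad(i\ne l),\qquad A_{ii}=0,
\qquad\text{so that}\qquad \operatorname{diag}(w)(A-I)=D-\one w^\top .
\]
The vectors $\lambda$ with $\sum_i\lambda_i=0$ and $\sum_i\lambda_iv_i=0$ form a space of dimension at least $n-d-1=j-1$. They satisfy $\lambda^\top(D-\one w^\top)=0$, so $z=\operatorname{diag}(w)\lambda$ satisfies $z^\top A=z^\top$. Hence $A$ has a $(j-1)$-dimensional space $W$ of left fixed vectors, whose nonzero members all have entries of both signs.

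\paragraph{Fact (Lemma~\ref{lem:count}):} There is $y\in[0,1]^n$ with $y\le Ay$ such that $S=\{i:y_i=1\}$ is nonempty, $(Ay)_l=y_l$ on its complement $F$, and
\begin{equation}\label{eq:count}
\sum_{i\in S}(Ay)_i+\sum_{l\in F}y_l\max_{i\in S}A_{il}\ \ge\ 2j=r .
\end{equation}

Let $Y=\sum_iy_i$ and $\omega=\sum_iy_iw_i/Y$. Computing $y^\top(D-\one w^\top)y$ in two ways gives
\begin{equation}\label{eq:excess}
\sum_{i\in S}w_i\big((Ay)_i-1\big)=Y^2(1-\omega)-\Big\|\sum_iy_iv_i\Big\|^2 .
\end{equation}
The terms on the left are nonnegative. Thus $\omega\le1$, and $\omega=1$ implies $Ay=y$.

\medskip
\textbf{Step 3: splitting the points.}
Define the nondecreasing function $g(w)=Y\max\{0,1-\omega/w\}$ on $(0,\infty)$. Fix $l\in F$ and $i\in S$, and write $\nu=A_{il}$, so that $D_{il}=w_l+\nu w_i$. Separating the term $i$ in the equation $(Ay)_l=y_l$ gives
\[
w_l(1-y_l)=(1-\nu)w_i-R,\qquad\text{where}\quad R=\sum_{i'\notin\{i,l\}}y_{i'}(D_{li'}-w_{i'})\ge0 .
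\]
The left side is positive, so $\nu<1$. Since $D_{li'}\ge w_l$, we also have $R\ge Y(w_l-\omega)-(w_l-w_i)$. Hence
\begin{equation}\label{eq:split}
0<w_l(1-y_l)\le(1-\nu)(w_i-R)\le(1-\nu)\big(w_l-Y(w_l-\omega)\big).
\end{equation}
In particular $g(w_l)<1$, and we may define
\[
\alpha_l=\frac{1-y_l}{1-g(w_l)}>0\quad(l\in F),\qquad \alpha_i=0\quad(i\in S),\qquad \pi=\one-\alpha .
\]
If $w_l\ge\omega$, then \eqref{eq:split} says $\pi_l\ge\nu$. If $w_l<\omega$, then $\pi_l=y_l\ge y_l\nu$. In both cases $\pi_l\ge y_l\max_{i\in S}A_{il}\ge0$. So $\alpha,\pi\in[0,1]^n$, and by construction
\begin{equation}\label{eq:decomp}
y_i=\pi_i+\alpha_i\,g(w_i)\qquad\text{for all }i .
\end{equation}
Put $\kappa=\sum_i\alpha_i$ and $P=\sum_i\pi_i=n-\kappa\ge|S|\ge1$. By \eqref{eq:count}, $\sum_{i\in S}((Ay)_i-1)\ge r-P=\kappa-k$. With \eqref{eq:excess} and $w_i\ge1/2$, this gives
\begin{equation}\label{eq:price}
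Y^2(1-\omega)\ge\tfrac12(\kappa-k).
\end{equation}

If $\kappa=0$, then $F$ is empty and $\omega=1-\frac1n\sum_im_i$. Since $\omega\le1$, \eqref{eq:sum} forces $\omega=1$ and $k=0$. This case goes directly to Step~6. In Steps~4 and~5 we assume $\kappa>0$.

\medskip
\textbf{Step 4: an inequality between the two parts.}
Let
\[
s=\frac1\kappa\sum_i\alpha_iw_i,\qquad \sigma=\frac1P\sum_i\pi_iw_i,\qquad a=s-1,\qquad e=1-\sigma .
\]
By \eqref{eq:decomp}, $0=\sum_iy_i(w_i-\omega)=P(\sigma-\omega)+\sum_i\alpha_ig(w_i)(w_i-\omega)$. The last sum is nonnegative, so $\sigma\le\omega\le1$ and $0\le e\le1/2$.

Next, $\kappa a=Pe-\sum_im_i$. For $k\ge1$ this is positive by \eqref{eq:sum}. For $k=0$ it is positive because \eqref{eq:price} gives $\omega<1$, and hence $e>0$. Thus $a>0$ and $s>\omega$.

Since $g$ is nondecreasing and $\sum_i\alpha_i(w_i-s)=0$, equation \eqref{eq:decomp} gives
\begin{equation}\label{eq:cheb}
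Y(s-\omega)=P(s-\sigma)-\sum_i\alpha_i\big(g(w_i)-g(s)\big)(w_i-s)\ \le\ P(s-\sigma).
\end{equation}
Using \eqref{eq:decomp} again, then $g(w)w\ge Y(w-\omega)$ and \eqref{eq:cheb},
\[
Y\omega=P\sigma+\sum_i\alpha_ig(w_i)w_i\ \ge\ Y(s-\omega)\Big(\frac\sigma{s-\sigma}+\kappa\Big).
\]
Divide by $Y(s-\omega)$, add $1$, and divide by $s$. As $\omega\le 1$, we obtain
\begin{equation}\label{eq:key}
\frac1a\ \ge\ \frac1{s-\omega}\ \ge\ \frac1{a+e}+\frac\kappa{1+a}.
\end{equation}
Equality throughout requires $\omega=1$ and, because $\sigma>0$, equality in \eqref{eq:cheb}. Finally, Jensen's inequality with the weights $\alpha$ and $\pi$ gives
\begin{equation}\label{eq:jensen}
\sum_i\psi(m_i)\ge\kappa\,\psi(-a)+P\,\psi(e).
\end{equation}

\textbf{Step 5: the simplex part has mass exactly $k$.}
Suppose $\kappa<k$, and let $a'=\kappa a/k<a$. Since $e<1$, the ratio $(a+e)/(1+a)$ is strictly increasing in $a$. So \eqref{eq:key} gives
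\[
e\ge\frac{\kappa a(a+e)}{1+a}>\frac{ka'(a'+e)}{1+a'},
\]
and $e>b(a')$ by \eqref{eq:curve}. Using \eqref{eq:jensen}, $P=r+k-\kappa$ and $e\ge0$,
\[
\sum_i\psi(m_i)\ge\kappa\psi(-a)+(k-\kappa)\psi(0)+r\psi(e)\ge k\psi(-a')+r\psi(e)>E(a').
\]
This contradicts minimality.

Suppose $\kappa>k$. Put $\theta=P(a+e)/s>0$ and $e'=(Pe-(\kappa-k)a)/r$. Since $r=P+\kappa-k$, we have $a+e'=P(a+e)/r$. Hence $-a<e'<1$ and
\begin{equation}\label{eq:eprime}
\frac1{a+e'}=\frac1{a+e}+\frac{\kappa-k}{\theta s}.
\end{equation}
By \eqref{eq:price}, $\omega<1$, so $a<s-\omega$. By \eqref{eq:cheb}, $Y(s-\omega)\le\theta s$. Using these, \eqref{eq:price}, $s\le2$, and $(\frac1{2\theta}-1)^2\ge0$, we find
\[
\frac1a-\frac1{s-\omega}=\frac{1-\omega}{a(s-\omega)}
>\frac{1-\omega}{(s-\omega)^2}
\ge\frac{\kappa-k}{2\theta^2s^2}
\ge\frac{\kappa-k}{4\theta^2s}
\ge\frac{\kappa-k}s\Big(\frac1\theta-1\Big).
\]
Adding the second inequality of \eqref{eq:key} and using \eqref{eq:eprime} yields
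\[
\frac1a>\frac1{a+e'}+\frac k{1+a}.
\]
If $k=0$, this says $e'>0$. But then $\sum_im_i=re'>0$, contrary to \eqref{eq:sum}. If $k\ge1$, it gives $a<1/k$ and $e'>b(a)$. Then \eqref{eq:jensen} and convexity give $\sum_i\psi(m_i)\ge k\psi(-a)+r\psi(e')>E(a)$, again a contradiction.

So $\kappa=k\ge1$ and $P=r$. Now \eqref{eq:key} and \eqref{eq:curve} give $a<1/k$ and $e\ge b(a)$. By \eqref{eq:jensen} and minimality, $e=b(a)$, so equality holds throughout \eqref{eq:key}. Therefore $\omega=1$ and \eqref{eq:cheb} is an equality. Since $s>\omega$, we have $g(w)\ne g(s)$ for $w\ne s$. Since also $\alpha_l>0$ on $F$, we conclude that
\[
w_l=s\quad\text{and}\quad y_l=\pi_l+\alpha_lg(s)>0\qquad\text{for all }l\in F .
\]

\textbf{Step 6: recovering the configuration.}
In both remaining cases, $\kappa=k=0$ and $\kappa=k\ge1$, we have $P=r$, $\omega=1$, $Ay=y$ and $y_i>0$ for all $i$. So $A$ is similar, by a positive diagonal matrix, to the stochastic matrix $(A_{il}y_l/y_i)$.

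The number of recurrent classes of a finite Markov chain equals the dimension of its space of left fixed vectors. The left fixed vectors of $A$ include $W$. They also include a nonzero nonnegative vector, obtained from a stationary distribution, and this vector is not in $W$. Hence there are at least $j\ge2$ recurrent classes. Each has at least two elements, because $A_{ii}=0$.

If $i$ is recurrent and $l$ lies outside its class, then $A_{il}=0$, that is,
\begin{equation}\label{eq:closed}
w_l=D_{il}\ge w_i .
\end{equation}
There are at least two recurrent classes, so \eqref{eq:closed} shows that $w_i=\min_lw_l$ for every recurrent $i$. If $F$ is nonempty, its indices have $w_l=s>\sigma\ge\min_iw_i$, so none is recurrent. Thus the at least $2j$ recurrent indices lie in $S$, while $|S|\le P=2j$. It follows that $S$ consists of exactly $j$ recurrent pairs, that $|F|=k$, and that $\pi=0$ on $F$. Consequently $w_i=1-e$ on $S$, where we set $e=0$ when $k=0$.

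For $i,l\in S$ in different pairs, \eqref{eq:closed} gives $\ip{v_i}{v_l}=e$. For a pair $\{i,l\}$, the equation $(Ay)_i=1$ gives $A_{il}=1$, so $\ip{v_i}{v_l}=2e-1$. For $l\in F$, \eqref{eq:decomp} gives $y_l=g(w_l)$, and so
\[
\sum_{i\ne l}y_i(D_{li}-w_i)=w_ly_l=Y(w_l-\omega)=\sum_{i\ne l}y_i(w_l-w_i).
\]
As $y_i>0$ and $D_{li}\ge w_l$, this forces $D_{li}=w_l=s$, that is, $\ip{v_l}{v_i}=-a$ for all $i\ne l$. After relabeling, $v$ has the Gram matrix of $V(a)$ if $k\ge1$, and that of $V(0)$ if $k=0$. Configurations with equal Gram matrices differ by an orthogonal map.
\end{proof}

\begin{lemma}\label{lem:subset}
For every configuration, $\sum_{i\in I}m_i\ge-1$ for each proper subset $I$ of the indices. Moreover $\sum_{i=1}^nm_i\ge-n/(n-1)$, and the centered regular simplex attains this when $n\le d+1$.
\end{lemma}
\begin{proof}
Choose $l\notin I$. Then
\[
0\le\Big\|v_l+\sum_{i\in I}v_i\Big\|^2\le|I|+1+2\sum_{i\in I}m_i+(|I|-1)\sum_{i\in I}m_i=(|I|+1)\Big(1+\sum_{i\in I}m_i\Big).
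\]
Similarly $0\le\|\sum_iv_i\|^2\le n+(n-1)\sum_im_i$. The simplex has $m_i=-1/(n-1)$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $A$ be an entrywise nonnegative $n\times n$ matrix with zero diagonal, and let $j\ge2$. Let $W$ be a $(j-1)$-dimensional space of vectors with $z^\top A=z^\top$, whose nonzero members all have entries of both signs. Let $y$ maximize $\sum_iy_i$ over the nonempty compact set $\{y\in[0,1]^n:y\le Ay\}$. Then $S=\{i:y_i=1\}$ is nonempty, $(Ay)_l=y_l$ on its complement $F$, and \eqref{eq:count} holds.
\end{lemma}
\begin{proof}
We use two standard results. First, the spectral radius of a nonnegative matrix is an eigenvalue, with nonnegative left and right eigenvectors (Perron--Frobenius). Second, the sum of the moduli of the eigenvalues of a square matrix is at most its nuclear norm, the sum of its singular values \citep{weyl}.

If $y_l<(Ay)_l$ for some $l\in F$, we could increase $y_l$ and remain feasible. So $(Ay)_l=y_l$ on $F$. If the block $A_{FF}$ had spectral radius at least $1$, we could add to $y_F$ a small multiple of a nonnegative right eigenvector and remain feasible. So its spectral radius is below $1$. Since $A$ has the eigenvalue $1$, the set $S$ is nonempty. Also $G=(I-A_{FF})^{-1}=I+A_{FF}+A_{FF}^2+\cdots$ is nonnegative. Define the nonnegative matrices
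\[
T=GA_{FS},\qquad B=A_{SS}+A_{SF}T,
\]
with $B=A$ if $F$ is empty. Then $y_F=T\one$ and $B\one=(Ay)_S$. Because $A$ has zero diagonal,
\begin{equation}\label{eq:trace}
\tr B=\sum_{l\in F}\sum_{i\in S}A_{il}T_{li}\le\sum_{l\in F}y_l\max_{i\in S}A_{il}.
\end{equation}

For $z\in W$, the equation $z^\top A=z^\top$ gives $z_F^\top=z_S^\top A_{SF}G$ and $z_S^\top B=z_S^\top$. So $z\mapsto z_S$ is injective on $W$, and $z_S\ge0$ implies $z\ge0$, hence $z=0$. Thus $B$ has a $(j-1)$-dimensional space of left fixed vectors that contains no nonzero nonnegative vector. Since $j\ge2$, the spectral radius of $B$ is at least $1$. A nonnegative left eigenvector for the spectral radius lies outside that space. Hence at least $j$ of the eigenvalues $\mu_1,\dots,\mu_{|S|}$ of $B$, counted with multiplicity, are real and at least $1$.

By the triangle inequality, the nuclear norm of $B$ is at most the sum of its entries. Therefore
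\[
2j\le\sum_i\big(|\mu_i|+\operatorname{Re}\mu_i\big)\le\one^\top B\one+\tr B=\sum_{i\in S}(Ay)_i+\tr B .
\]
Combining this with \eqref{eq:trace} proves \eqref{eq:count}.
\end{proof}

\subsection{Downstream Classification}\label{app:error}

In this subsection $\psi=\psi_Q$ and $\Delta=\psi(1)-\psi(0)$. Convexity gives $0<\psi'(0)\le\Delta$. For $Q=\infty$ we have $\Delta=1/t^2$.

\begin{proof}[Proof of Theorem~\ref{thm:error}]
We use $U$, $U^+$ and $Z$ from Appendix~\ref{app:reduction}. Draw the prototypes $v$ with the law of $U$, independently of the test point $x$. Given $h(x)=c$, the tuple $(tf(x),v_c,(v_{c'})_{c'\ne c})$ has the same law as $(U_c,U_c^+,(U_{c'})_{c'\ne c})$. In these terms an error requires $\ip{U_c}{U_c^+}\le m_c(U)$, that is, $Z_c\ge1$. So some fixed $v$ has error at most $\frac1n\E\,\#\{c:Z_c\ge1\}$, under any tie-breaking rule. Since $Z_c\ge m_c(U)$, Lemma~\ref{lem:merge} below and \eqref{eq:random} give
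\[
(1-\delta)\Delta\cdot\frac1n\,\E\,\#\{c:Z_c\ge1\}
\le\E\,\frac1n\sum_c\psi(Z_c)-\Phi^*
\le\Ls_{\beta,Q}(f)+\eta-\Phi^*\le\varepsilon+\eta .
\]

For sharpness take $\beta=Q=\infty$, $n=2d$ and $N=\lceil\sqrt d\,\rceil$. Let $tf$ send $N$ classes to one vertex of the orthoplex, and the remaining classes to distinct other vertices. Every classifier based on $f$ has error at least $(N-1)/n$. This configuration has $\sum_cm_c\le N$, and the optimum is at least $-2$ by Lemma~\ref{lem:subset}. So the excess risk satisfies $t^2\varepsilon\le(N+2)/n$, and $(N-1)/(N+2)\to1$.
\end{proof}

\begin{lemma}\label{lem:merge}
In the setting of Theorem~\ref{thm:error}, let $v$ be a configuration, let $z_c\ge m_c(v)$ for all $c$, and let $N=\#\{c:z_c\ge1\}$. Then
\[
\Gamma:=\sum_c\psi(z_c)-n\Phi^*\ge(1-\delta)\Delta N .
\]
\end{lemma}
\begin{proof}
We first prove the claim with $\delta=1/2$, for every $Q$. The case $N=0$ is immediate, so let $N\ge1$. Then $I=\{c:z_c<1\}$ is a proper subset. Taking $n$ vertices of the orthoplex shows $\Phi^*\le\psi(0)$. Using the tangent to $\psi$ at $0$,
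\begin{equation}\label{eq:gamma}
\Gamma\ge N\Delta+\psi'(0)\sum_{c\in I}m_c .
\end{equation}
By Lemma~\ref{lem:subset}, $\Gamma\ge(N-1)\Delta$, which suffices for $N\ge2$. Suppose $N=1$ and $z_c\ge1$. If $m_c\le1/2$, then $\Gamma\ge\psi(z_c)-\psi(m_c)\ge\psi(1)-\psi(1/2)\ge\Delta/2$. If $m_c>1/2$, a nearest neighbor $c'\in I$ of $c$ has $m_{c'}>1/2$. Lemma~\ref{lem:subset} applied to $I\setminus\{c'\}$ shows that the sum in \eqref{eq:gamma} is at least $-1/2$. Again $\Gamma\ge\Delta/2$.

It remains to treat $Q=\infty$ with $\delta=3/\sqrt d<1/2$. Let $\phi(n)$ be the minimum of $\sum_cm_c$ over configurations of $n$ points in $\R^d$. Put $J=\{c:m_c>\delta\}$ and $l=|J|$. We claim that
\begin{equation}\label{eq:delete}
\sum_{c\notin J}m_c+l\delta\ge\phi(n).
\end{equation}
This says $\sum_cm_c-\phi(n)\ge\sum_c(m_c-\delta)_+$. Adding $\sum_c(z_c-m_c)$ to both sides then gives
\[
\Gamma/\Delta=\sum_cz_c-\phi(n)\ge\sum_c(z_c-\delta)_+\ge(1-\delta)N,
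\]
as required.

The claim is trivial for $l=0$. Otherwise $l\ge2$, because $J$ contains a closest pair. If $n\le d+1$, then $\phi(n)<-1$ and Lemma~\ref{lem:subset} gives \eqref{eq:delete}. So let $n=d+j$ with $2\le j\le d$. For $2\le i\le d$ put $\lambda_i=\sqrt{2i/(d+i-1)}$ and $\theta_i=\lambda_i/(1+\lambda_i)$. Formula \eqref{eq:value} can be rewritten as
\[
\phi(d+i)=-1+2\theta_i-\big(\sqrt{2i}+\sqrt{d+i-1}\big)^{-2},
\]
and the subtracted term lies in $(0,1/d]$. If $j-l\le1$, then by Lemma~\ref{lem:subset},
\[
\phi(n)-\sum_{c\notin J}m_c\le2\theta_j\le2\sqrt{2(l+1)/d}\le3l/\sqrt d .
\]
If $j-l\ge2$, then $\sum_{c\notin J}m_c\ge\phi(n-l)$, because deleting points cannot increase any remaining $m_c$. Also
\[
\lambda_j-\lambda_{j-l}\le\frac{\sqrt{2j}-\sqrt{2(j-l)}}{\sqrt{d+j-1}}\le\sqrt{2l/d},
\]
and $\lambda\mapsto\lambda/(1+\lambda)$ is increasing and $1$-Lipschitz on $[0,\infty)$. Hence
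\[
\phi(n)-\sum_{c\notin J}m_c\le\phi(n)-\phi(n-l)\le2\sqrt{2l/d}+1/d\le3l/\sqrt d .
\]
In both cases \eqref{eq:delete} follows.
\end{proof}

\end{document}
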